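# Short Proofs for the Simulation Selection Boundary and Its Asymptotics

Claude

*Autonomous unpublished manuscript*

Section A defines the simulation selection problem of Chick and Gans (2009) with one alternative, together with the Gaussian bandit problem. It states their Theorem EC.1, which identifies the stopping boundaries of the two problems, and the asymptotic formulas that they import through that theorem. It also reviews earlier proofs.

Section B matches our formulation to theirs and lists the textbook facts that we use. Section C contains the proofs. The boundaries agree because of an identity that holds on every sample path. The asymptotics, including the constant $\log 16\pi$ of Chang and Lai (1987), follow from two explicit majorants and two explicit stopping rules. No result from either paper is assumed.

Section D extends the identity to discrete sampling. Section E compares our bounds with the approximations used in computation.

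## A. Background: Simulation Selection and the Bayesian Bandit

This section sets up the two problems in standardized units, states the results, and explains what is simplified.

### A.1. The Two Stopping Problems

An unknown mean $\theta$ has a $\texttt{Normal}(w,s)$ prior, with variance $s>0$. A decision maker observes $X_t=\theta t+N_t$, where $N$ is a standard Brownian motion independent of $\theta$. Throughout, $T$ is a stopping time of $X$ with values in $[0,\infty]$, and $e^{-\infty}=0$.

In the *simulation selection problem*, nothing is earned before $T$, at which time a system worth $\theta$ is implemented. In the *bandit problem*, reward accrues at mean rate $\theta$ before $T$, and nothing is earned afterward. The respective values are

$$
B_1(w,s)=\sup_T \mathrm E\big[\theta e^{-T}\big],
\qquad
U(w,s)=\sup_T \mathrm E\Big[\int_0^T\theta e^{-t}\,dt\Big]. \tag{1}
$$

Immediate stopping yields $w$ in the first problem and $0$ in the second. The optimal stopping boundaries are therefore

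$$
b_1(s)=\inf\{w: B_1(w,s)=w\},\qquad -b_{BL}(s)=\sup\{w:U(w,s)=0\}.
$$

If retirement from the bandit pays at rate $\lambda$, its value becomes $\lambda+U(w-\lambda,s)$. The Gittins index is thus $w+b_{BL}(s)$, and $b_{BL}$ is the function studied by Brezzi and Lai (2002). See Yao (2006, Eqs. 4 and 7).

### A.2. Statement of the Results

The first result is Theorem EC.1 of Chick and Gans (2009), strengthened to an identity between the value functions.

**THEOREM 1.** *For all $w\in\mathbb R$ and $s>0$,*

$$
U(w,s)=w+B_1(-w,s), \tag{2}
$$

*and $b_1(s)=b_{BL}(s)\ge0$. Immediate stopping is optimal in the selection problem if and only if $w\ge b_1(s)$, and in the bandit problem if and only if $w\le -b_{BL}(s)$.*

Write $b$ for the common boundary. Chick and Gans obtain their Theorem 2 by using this equality to quote the known asymptotics of $b_{BL}$. The quoted result holds most of the analytical difficulty, so we prove it as well. Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$.

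**THEOREM 2.** *(a) For every $s>0$,*

$$
\frac{s}{\sqrt{2+s}}\le b(s)\le\frac{s}{\sqrt2}.
$$

*In particular, $b(s)$ is positive and finite, and $b(s)\sim s/\sqrt2$ as $s\to0$.*

*(b) As $s\to\infty$, we have $s\,\bar\Phi\big(b(s)/\sqrt s\big)\to2$, and hence*

$$
b(s)^2=s\,\big[\,2\log s-\log\log s-\log16\pi+o(1)\,\big]. \tag{3}
$$

In words, a decision maker with a diffuse prior should implement once the probability that the system loses money has fallen to about $2/s$.

### A.3. Relation to Earlier Work

Chick and Gans (2009) prove Theorem EC.1 by rewriting the selection problem in reverse time and comparing it with a representation of the bandit quoted from Chang and Lai (1987, Eq. 2.6). The shortest complete argument that we know of is the reduction of Bather (1983), as presented by Yao (2006, §3.1). It replaces $\theta$ in the bandit's reward by the posterior mean process, changes time to make that process a Brownian motion, and integrates by parts. Bayraktar (2026, Theorem 2.2) gives a general finite-horizon identity of this type by means of a semimartingale decomposition.

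Our proof of Theorem 1 shortens Bather's reduction by leaving $\theta$ in place. Since $\theta$ is constant along each path, the stochastic integration by parts becomes the evaluation of $\int_0^Te^{-t}dt$. The earlier route is itself short, so this saving is modest.

The larger saving is in Theorem 2(b). Expansion (3) is due to Chang and Lai (1987), whose analysis Russo (2021) describes as highly complex. Russo gives an elementary treatment of the discrete-time index, accurate to $o(1)$ prior standard deviations. That accuracy detects neither the $\log\log s$ term nor the constant in (3). Our proof obtains both from a call-option payoff and a stopping boundary made of two straight lines. Similar expansions for finite-horizon problems appear in Chernoff and Ray (1965) and Chernoff and Petkau (1981).

The upper bound and the limit in Theorem 2(a) are due to Bather (1983); see Yao (2006, Eq. 9). We claim no priority for the lower bound. Lemma 1 below is the standard martingale-majorant argument. Its use follows the spirit of Bather's comparison technique and of the embedding of American option prices in European ones by Jourdain and Martini (2001).

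## B. Discussion of the Diffusion Model

This section records the standard facts used later and checks that (1) is the problem considered by Chick and Gans.

### B.1. Standard Facts

**Posterior distribution.** On $\{T<\infty\}$, given the observations up to $T$,

$$
\theta\sim\texttt{Normal}(M_T,s_T),\qquad\text{where } s_t=\frac1{1/s+t},\quad M_t=s_t\,(w/s+X_t). \tag{4}
$$

This is Bayes' rule at fixed times, and optional sampling extends it to stopping times.

**First passage.** Let $\varepsilon>0$, and let $H$ be the first time at which $\nu t+N_t$ reaches $\varepsilon$. Then (Karatzas and Shreve 1991, §3.5.C)

$$
\mathrm E[e^{-rH}]=\exp\Big\{-\varepsilon\big(\sqrt{\nu^2+2r}-\nu\big)\Big\},\qquad r>0. \tag{5}
$$

Letting $r\downarrow0$ gives $\mathrm P(H<\infty)=e^{2\varepsilon\nu}$ when $\nu<0$, and $\mathrm E[H]=\varepsilon/\nu$ when $\nu>0$.

**Optional stopping.** We use Wald's identity, $\mathrm E[N_T]=0$ when $\mathrm E[T]<\infty$. We also use $\mathrm E[Y_T;\,T<\infty]\le \mathrm E[Y_0]$ for a continuous nonnegative martingale $Y$.

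**Normal tails.** As $z\to\infty$,

$$
\bar\Phi(z)\sim\phi(z)/z,\qquad \mathrm E[(Z-z)^+]\sim\bar\Phi(z)/z. \tag{6}
$$

### B.2. Reverse Time and Original Units

Chick and Gans use the free boundary problem in their Eq. (9) to describe the optimal stopping problem (EC.13), and $b_1$ is the optimal boundary of that stopping problem. To see that (EC.13) is our $B_1$, note that $M$ is a continuous Gaussian martingale with variance $s-s_t$ that generates the same filtration as $X$. Hence $W(s_t)=M_t$ is a standard Brownian motion in the $-s$ scale. With $S=s_T$, (4) gives

$$
\mathrm E[\theta e^{-T}]=\mathrm E\big[W(S)\,e^{-(1/S-1/s)}\big],
$$

which is the objective in (EC.13).

Standardized units entail no loss of generality. Suppose that the discount rate is $\delta>0$, sampling costs $c\ge0$ per unit time, the observations are $\theta t+\sigma N_t$, and the prior is $\texttt{Normal}(\mu_0,\sigma^2/t_0)$. Put $\theta'=(\theta+c/\delta)/(\sigma\sqrt\delta)$ and $T'=\delta T$. On every path,

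$$
-\int_0^Tce^{-\delta t}dt+\theta e^{-\delta T}=\sigma\sqrt\delta\,\theta'e^{-T'}-c/\delta .
$$

On the time scale $u=\delta t$, the observations are equivalent to $\theta'u+\sqrt\delta N_{u/\delta}$, which is the standardized model. The value is therefore

$$
\sigma\sqrt\delta\,B_1\Big(\frac{\mu_0+c/\delta}{\sigma\sqrt\delta},\frac1{\delta t_0}\Big)-\frac c\delta .
$$

With $c=0$, the same substitution standardizes the bandit, up to the factor $\sigma/\sqrt\delta$.

Theorem 1 then says that continuing is strictly better than stopping exactly when $\mu_0<\sigma\sqrt\delta\,b(1/(\delta t_0))-c/\delta$. This recovers the scaling and shift formulas in Theorems 1 and 3 of Chick and Gans.

## C. Mathematical Proofs

**Proof of Theorem 1.** On every sample path, including those with $T=\infty$,

$$
\int_0^T\theta e^{-t}\,dt=\theta+(-\theta)e^{-T}.
$$

The pair $(-\theta,-X)$ follows the model with prior mean $-w$, and $-X$ has the same stopping times as $X$. Taking expectations and then suprema gives (2). Thus $U(w,s)=0$ if and only if $B_1(-w,s)=-w$. The two stopping sets are mirror images, so $b_1=b_{BL}$.

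It remains to check that these sets are half-lines. Write $\theta=w+\xi$. The stopping times of $X$ are those of $\xi t+N_t$, a process that does not involve $w$. By (1), $B_1(w,s)=w$ if and only if

$$
\mathrm E\big[(w+\xi)(1-e^{-T})\big]\ge0\quad\text{for every }T. \tag{7}
$$

For each $T$, the left side is affine and nondecreasing in $w$, and for $T=\infty$ it equals $w$. The solutions of (7) therefore form the set $\{w\ge b_1(s)\}$, with $b_1(s)\ge0$. □

Both upper bounds in Theorem 2 come from the following comparison. From here on, $\tau=1/s$.

**LEMMA 1.** *Let $f\ge0$ be measurable, and set $h(x,t)=\mathrm E\big[f\big(x+Z/\sqrt{\tau+t}\big)\big]$. Suppose that $h(x,t)\ge xe^{-t}$ for all $x\in\mathbb R$ and $t\ge0$, and that $h(w,0)=w$. Then $b(s)\le w$.*

**Proof of Lemma 1.** Take the prior mean to be $w$. For any $T$, (4) gives

$$
\mathrm E[\theta e^{-T}]=\mathrm E[M_Te^{-T};\,T<\infty]\le \mathrm E[h(M_T,T);\,T<\infty]=\mathrm E[f(\theta);\,T<\infty]\le h(w,0)=w.
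$$

So immediate stopping is optimal. □

**Proof of Theorem 2(a).** For the upper bound, let $w=s/\sqrt2$ and $f(x)=w\,e^{x/w-1-\tau}$. Since $1/(2w^2)=\tau^2$,

$$
h(x,t)=w\,e^{x/w-1}\,e^{-\tau t/(\tau+t)}\ge x^+e^{-t},
$$

and $h(w,0)=w$. Lemma 1 gives $b(s)\le s/\sqrt2$.

For the lower bound, apply (7) with $w=b(s)$, taking $T$ to be the first time at which $\xi t+N_t$ reaches $\varepsilon$. Let $\rho=\sqrt{\xi^2+2}-\xi>0$. Conditioning on $\xi$ and using (5) gives $\mathrm E[(w+\xi)(1-e^{-\varepsilon\rho})]\ge0$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$, with $|w+\xi|\rho$ as a dominating function. The symmetry of $\xi$ and Jensen's inequality then give

$$
0\le \mathrm E[(w+\xi)\rho]=w\,\mathrm E\sqrt{\xi^2+2}-s\le w\sqrt{s+2}-s.\qquad\square
$$

**Proof of Theorem 2(b).** We first bound $b(s)$ from above, then bound it from below, and finally invert the normal tail.

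*Step 1: A call-option majorant.* For $u>0$, define $q(u)$ and $m(u)$ by

$$
\Phi(q(u))=e^{-u},\qquad m(u)=e^u\phi(q(u)).
$$

Differentiation gives $q'=-1/m$ and $m'=m+q$. As $u\to0$, we have $q\to\infty$ and $\bar\Phi(q)\sim u$, so (6) gives $m\sim uq$ and $m^2/u\sim q\phi(q)$. As $u\to\infty$, we have $q\to-\infty$, so (6) gives $m\sim|q|$ and $u\sim q^2/2$. Consequently,

$$
\lim_{u\to0}\frac{u\,m'(u)}{m(u)}=1,\qquad
\lim_{u\to0}\frac{m(u)^2}{u}=0,\qquad
\lim_{u\to\infty}\frac{m(u)^2}{u}=2. \tag{8}
$$

Fix $k\in(1,2)$. For $t\ge0$, write $u=k\tau+t$ and $g(t)=m(u)/\sqrt{\tau+t}$. We claim that $g$ attains its minimum at $t=0$ when $s$ is large. By (8), we can choose $\eta>0$, independent of $s$, such that $um'/m\ge k/2$ on $(0,\eta]$. While $u\le\eta$,

$$
(\log g)'(t)\ge\frac{k}{2u}-\frac1{2(\tau+t)}\ge0,
$$

because $u\le k(\tau+t)$. Once $u\ge\eta$, we have $g(t)\ge\inf_{v\ge\eta}m(v)/\sqrt v$. By (8), this infimum is a positive constant, whereas $g(0)\to0$ as $s\to\infty$. This proves the claim.

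Now set $a=g(0)=\sqrt s\,m(k\tau)$ and $f(x)=e^{k\tau}(x-a)^+$. The expected positive part of a random variable is at least its expectation over any event, so

$$
h(x,t)\ge e^{k\tau}\,\mathrm E\Big[x-a+\frac{Z}{\sqrt{\tau+t}};\ Z>-q(u)\Big]=e^{-t}\big(x-a+g(t)\big)\ge xe^{-t}.
$$

Both inequalities are equalities at $t=0$ and $x=a+\sqrt s\,q(k\tau)$. Lemma 1 therefore gives $b(s)/\sqrt s\le q+m$, with $q$ and $m$ evaluated at $k\tau$. For large $s$ we have $q>0$, and so by (8)

$$
\bar\Phi\big(b(s)/\sqrt s\big)\ge\bar\Phi(q)-m\,\phi(q)\ge1-e^{-k\tau}-m^2=k\tau+o(\tau).
$$

Letting $k\uparrow2$ yields $\liminf_{s\to\infty} s\,\bar\Phi(b(s)/\sqrt s)\ge2$.

*Step 2: A stopping rule made of two lines.* Fix $k>2$, and define $z$ by $\bar\Phi(z)=k/s$, so that $z\sim\sqrt{2\log s}$. We show that continuing is strictly better than stopping at the prior mean $w=z\sqrt s$ when $s$ is large. Put

$$
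\varepsilon=1/s,\qquad \mu=w/2,\qquad L=z^2/\sqrt s,
$$

and take $s$ large enough that $\varepsilon<L$ and $\mu L=z^3/2\ge1$. Define

$$
H=\inf\{t:X_t\ge\varepsilon+\mu t\},\qquad T=\inf\{t:X_t\ge\min(\varepsilon+\mu t,\,L)\}\le H.
$$

Let a subscript $\theta$ denote conditioning on $\theta$, and let $\ell(\theta)=\theta\,\mathrm E_\theta[1-e^{-T}]$ be the loss from waiting until $T$. By (7), it suffices to show that $\mathrm E[\ell(\theta)]<0$. We consider three ranges of $\theta$.

First, suppose that $\theta<0$. Let $p=\mathrm P_\theta(T<\infty,X_T<L)$ and $p'=\mathrm P_\theta(T<\infty,X_T=L)$. By (5),

$$
p\le \mathrm P_\theta(H<\infty)=e^{2\varepsilon(\theta-\mu)}\le e^{-\varepsilon w}.
$$

The process $e^{2|\theta|X_t}$ is a $\mathrm P_\theta$-martingale, and $X_T\ge0$ on $\{T<\infty\}$. Optional stopping gives $p+e^{2|\theta|L}p'\le1$, so that

$$
\mathrm P_\theta(T=\infty)=1-p-p'\ge(1-p)(1-e^{-2|\theta|L})\ge(1-e^{-\varepsilon w})(1-e^{-2|\theta|L}).
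$$

Since $|\theta|e^{-2|\theta|L}\le1/L$, it follows that $-\ell(\theta)\ge(1-e^{-\varepsilon w})(|\theta|-1/L)$. Using $\varepsilon w\to0$ and (6), we obtain

$$
-\mathrm E[\ell(\theta);\,\theta<0]\ge(1-e^{-\varepsilon w})\sqrt s\,\Big(\mathrm E[(Z-z)^+]-\frac{\bar\Phi(z)}{z^2}\Big)\sim\varepsilon s\,\bar\Phi(z)=k\varepsilon. \tag{9}
$$

Second, suppose that $\theta\ge3w/4$. Then $\ell(\theta)\le\theta\,\mathrm E_\theta[H]=\varepsilon\,\theta/(\theta-w/2)$. On this range, the ratio $\theta/(\theta-w/2)$ lies between $1$ and $3$. Moreover, $\theta/w$ is distributed as $1+Z/z$, which tends to $1$. Bounded convergence gives

$$
\mathrm E[\ell(\theta);\,\theta\ge3w/4]\le(2+o(1))\,\varepsilon. \tag{10}
$$

Third, suppose that $0<\theta<3w/4$. Here $\mathrm E_\theta[T]\le L/\theta<\infty$. Wald's identity and the inequality $\min(y,1)\le2(1-e^{-y})$ for $y\ge0$ give

$$
\ell(\theta)\le\theta\,\mathrm E_\theta[T]=\mathrm E_\theta[X_T]\le\varepsilon+\mathrm E_\theta[\min(\mu H,L)]\le\varepsilon+2L\,\mathrm E_\theta\big[1-e^{-\mu H/L}\big].
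$$

Apply (5) with $\nu=\theta-\mu>-\mu$ and $r=\mu/L\le\mu^2$. The quantity $\sqrt{\nu^2+2r}-\nu$ decreases in $\nu$, so it is at most $(\sqrt3+1)\mu\le3\mu$. Hence $\ell(\theta)\le\varepsilon(1+6\mu L)=\varepsilon(1+3z^3)$, and

$$
\mathrm E[\ell(\theta);\,0<\theta<3w/4]\le\varepsilon\,(1+3z^3)\,\bar\Phi(z/4)=o(\varepsilon). \tag{11}
$$

Together, (9)–(11) give $\mathrm E[\ell(\theta)]\le(2-k+o(1))\,\varepsilon$, which is negative for large $s$. Then $w<b(s)$, that is, $s\,\bar\Phi(b(s)/\sqrt s)<k$. Letting $k\downarrow2$ yields $\limsup_{s\to\infty}s\,\bar\Phi(b(s)/\sqrt s)\le2$.

*Step 3: Inversion.* Now let $z=b(s)/\sqrt s$. Steps 1 and 2 show that $\bar\Phi(z)\sim2/s$. Using (6) and taking logarithms,

$$
z^2+\log z^2=2\log s-\log8\pi+o(1).
$$

Thus $z^2\sim2\log s$, and $\log z^2=\log\log s+\log2+o(1)$. Substitution gives (3). □

## D. Extensions

The proof of Theorem 1 needs neither continuous time nor normality. Suppose that the samples are $\theta+e_1,\theta+e_2,\ldots$, where $\theta=w+\xi$ and $\xi$ is integrable. Assume that the joint law of $(\xi,e_1,e_2,\ldots)$ does not depend on $w$ and is unchanged when all signs are reversed. For a discount factor $\Delta\in(0,1)$ and a stopping time $T\in\{0,1,\ldots,\infty\}$,

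$$
(1-\Delta)\sum_{n=0}^{T-1}\Delta^n\theta=\theta+(-\theta)\Delta^T .
$$

The proof then applies with $\Delta^T$ in place of $e^{-T}$. The selection and bandit stopping sets are therefore exact mirror images before any diffusion limit is taken. For normal samples, this can also be read from Yao (2006, Eqs. 13–14).

## E. Computational Issues

Theorem 2(a) provides a check on the closed-form approximations to $b$. It shows that $s/\sqrt2$ overstates $b(s)$ by a factor of at most $\sqrt{1+s/2}$.

At $s=1$, it gives $0.577<b(1)<0.708$. The approximation of Brezzi and Lai, as reproduced in (EC.23) of Chick and Gans, equals $0.38$ there and falls outside this interval. The replacement proposed by Chick and Gans in (EC.24) equals about $0.614$ and falls inside it. This supports their numerical finding that the older formula is inaccurate at intermediate values of $s$.
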